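# Optimal Values and Truncation Limits of Stationary Quadratic Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider positive semi-definite quadratic programs over square-summable arrays on an orthant, with constant coefficient difference equations as constraints. Imposing finitely many constraints at a time gives nested affine spaces, whose optimal values increase to a limit $\alpha$ that may lie below the infinite optimal value $\beta$. For feasible programs with rational data and finitely supported right-hand side, we determine exactly which pairs $0\le\alpha\le\beta$ occur: $\alpha$ must be the supremum of a computable sequence of rationals, and $\beta$ the inf-sup of a computable double sequence. One fixed nearest-neighbor system in two indices attains all such pairs as its right-hand side varies. We also show that no algorithm converges to the optimal value of every rational two-index program, even when a closed sum assumption guarantees optimal solutions. For constraints that are causal in every index, we give a geometric necessary and sufficient condition for convergence of the truncations, valid for all but countably many discount factors. The description of the pairs is then carried over to time-invariant linear quadratic regulators on a quadrant array.

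## 1 Introduction and Problem Formulation

Let $\mathbb N=\{0,1,2,\dots\}$ and $H=\ell^2(\mathbb N^d,\mathbb R^n)$, with arrays extended by zero outside $\mathbb N^d$. A *stencil* is a finite family of real matrices $A_\mu$, $\mu\in\mathbb Z^d$, of a common size. It defines a bounded operator by

$$(Ax)(\nu)=\sum_\mu A_\mu\,x(\nu-\mu),\qquad \nu\in\mathbb N^d .$$

The stencil is *five-point* if $d=2$ and only $\mu$ with $|\mu_1|+|\mu_2|\le1$ occur. It is *causal* if only $\mu\in\mathbb N^d$ occur. Let $P$ be the orthogonal projection that retains the same subset of the $n$ components at every site, and let $K$ be its kernel. The *stationary program* with these data is

$$v^*=\inf\{\|Px\|^2 : x\in H,\ Ax=b\}.$$

An objective $\|Cx\|^2$, for a second stencil $C$, is covered by adjoining the components $y=Cx$. We call the program *rational* if the entries of the $A_\mu$ and of $b$ are rational and $b$ is finitely supported.

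• Assume the feasible set $F=\{x\in H:Ax=b\}$ is non-empty.

Let $F_j$ consist of those $x\in H$ that satisfy the constraints at the sites of $[0,j]^d$. The $F_j$ are nested affine spaces with intersection $F$. Write $N_j$ and $N$ for the corresponding subspaces. Since $N_j$ has finite codimension, $K+N_j$ and $P(F_j)$ are closed. Let $\xi_j$, $\xi^\dagger$ and $\xi^*$ be the minimum norm elements of $P(F_j)$, $\cap_jP(F_j)$ and $\overline{P(F)}$, respectively. Put $v_j=\|\xi_j\|^2$ and $v^\dagger=\|\xi^\dagger\|^2$, and note that $v^*=\|\xi^*\|^2$.

**Theorem 1.1** *We have $\xi_j\to\xi^\dagger$, $v_j\uparrow v^\dagger$ and $\|\xi^*-\xi_j\|^2=v^*-v_j$. Hence $\xi_j\to\xi^*$ if and only if $v^\dagger=v^*$.*

**Proof** By Semple [14], the minimum norm elements of nested closed affine spaces with non-empty intersection converge to that of the intersection. The identity holds because $\xi^*-\xi_j\in P(N_j)$ and $\xi_j\perp P(N_j)$. QED

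Schochetman, Smith and Tsui [13] study this situation for general nested affine spaces. They prove that $\xi_j\to\xi^*$ if $K+N=\cap_j(K+N_j)$, or if the cosines

$$c(K,N_j)=\sup\{\|(I-P)g\| : g\in N_j\ominus(K\cap N_j),\ \|g\|\le1\}$$

are bounded away from 1. In their application they assume that $K+N$ is closed, so that optimal solutions exist. They look for conditions that can be read from the data, and they end with the problem of approximating an optimal solution by solutions of finite problems. We ask what can be achieved in these directions when the coefficients are constant.

A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. It is a *$\Pi_2$-number* if it equals $\inf_k\sup_jq_{kj}$ for a computable double sequence of rationals. Some lower semicomputable numbers are not computable, and some $\Pi_2$-numbers are not the limit of any computable sequence of rationals [18]. Call $(\alpha,\beta)$ *admissible* if $0\le\alpha\le\beta<\infty$, $\alpha$ is lower semicomputable and $\beta$ is a $\Pi_2$-number.

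In section 2, we prove our first main result (Theorem 2.6). The pairs $(v^\dagger,v^*)$ of feasible rational programs are exactly the admissible pairs, and a single five-point stencil realizes all of them. Our second (Theorem 2.8) concerns rational two-index programs with $K+N$ closed. No algorithm converges to the optimal value, or to an optimal solution, for all of them. This covers every effective combination of truncation, regularization and selection. Both constructions use non-causal stencils with many components.

Our third main result (Theorem 2.10) is positive. For a causal stencil, and for all but countably many discount factors, the truncations converge for every feasible $b$ exactly when the components of certain algebraic varieties in a polydisk all pass through the origin.

In section 3, we show that the admissible pairs are also the pairs of finite horizon limits and stabilizing costs of rational time-invariant regulators on a quadrant array (Theorem 3.1).

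The model for Theorem 2.6 is the characterization by Hochman and Meyerovitch [9] of the entropies of multidimensional shifts of finite type. Machines have been encoded in operators with finite descriptions by Grabowski [7], for $\ell^2$-kernels over wreath products, and by Cubitt, Pérez-García and Wolf [4], for quantum spin systems. We use Minsky's two-register simulation [11], adding weights that control the $\ell^2$-norm of a computation.

Noncomputability arising from infinite computable data is treated in [1, 12], and the number of limits an algorithm needs is the subject of [3]. Our data are finitely many rational numbers. The complexity of succinctly described finite dimensional regulators is studied in [16]. Theorem 2.10 is related to work on closures of polynomial ideals in Hardy spaces [5, 6]. To our knowledge, none of the three main results appears in this literature.

## 2 Main Results

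We begin with the restrictions on the values.

**Lemma 2.1** *For a feasible rational program in any number of indices, $(v^\dagger,v^*)$ is admissible. If an optimal solution exists, then $v^*$ is lower semicomputable.*

**Proof** The set $F_j$ is defined by finitely many rational equations in finitely many coordinates. Hence $v_j$ and

$$q_{kj}=\min_{x\in F_j}\big(\|Px\|^2+\|x\|^2/k\big),\qquad k\ge1,$$

are rational and can be computed by linear algebra. The expression being minimized is the square of an equivalent Hilbert norm. By Semple's theorem, $q_k=\sup_jq_{kj}$ is its minimum over $F$. Therefore $v^*=\inf_kq_k$, while $v^\dagger=\sup_jv_j\le v^*$.

If some optimal solution has norm at most $R\in\mathbb N$, then $v^*\le q_k\le v^*+R^2/k$. Thus $v^*=\sup_{k,j}(q_{kj}-R^2/k)$. QED

For the converse, we turn computations into solutions of difference equations. A *machine* has finitely many states and finitely many registers, each holding an element of $\mathbb N$. Each state carries one of the following instructions.

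(I) Add 1 to a given register and go to $q'$.

(D) If a given register is positive, subtract 1 and go to $q'$; otherwise go to $q''$.

(W) Multiply the *weight* by a given factor, $2$ or $1/2$, and go to $q'$.

(S) Stop.

A *configuration* consists of a state and the register contents. A run starts with weight 1. The *energy* of a part of a run is the sum of the squared weights at its configurations. Every algorithm can be implemented using (I), (D) and (S) [11].

Let $\mathcal M$ have $k$ registers, and let $p_1,\dots,p_k$ be the first odd primes. Given a configuration $c=(q;c_1,\dots,c_k)$, a *clock value* $t\in\mathbb N$ and a positive integer $h$ prime to $2p_1\cdots p_k$, put

$$[c,t,h]=(q;\ 2^t\,h\,p_1^{c_1}\cdots p_k^{c_k},\ 0).$$

These two-register configurations will be called *main*. Every $(q;\nu_1,0)$, with $q$ a state of $\mathcal M$ and $\nu_1\ge1$, has this form in exactly one way.

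**Lemma 2.2** *There are a two-register machine $\mathcal M'$, whose states include those of $\mathcal M$, and a constant $C$ with the following properties.*

*(i) If $c$ has successor $c'$, the run from $[c,t,h]$ next enters a state of $\mathcal M$ at $[c',t+1,h]$. It changes the weight by the same factor as the step $c\to c'$, and has energy at most $C$ up to that point. If $c$ has no successor, the run stops.*

*(ii) A run that starts in a state of $\mathcal M$ at a non-main configuration stops without entering a state of $\mathcal M$ again.*

*(iii) Only finitely many finite runs end at any given configuration. In particular, no run repeats a configuration.*

**Proof** In a non-stopping state of $\mathcal M$, the machine $\mathcal M'$ first checks that $\nu_2=0$ and $\nu_1>0$, and stops otherwise. This gives (ii). It then doubles $\nu_1$. Finally, it multiplies $\nu_1$ by $p_i$, attempts to divide $\nu_1$ by $p_i$, or changes the weight, according to the instruction being simulated.

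Each arithmetic operation uses two loops. To multiply by $p$, transfer $\nu_1$ to $\nu_2$ one unit at a time, and then transfer it back at the rate of $p$ for one. To attempt division by $p$, empty $\nu_1$ while counting modulo $p$ in the state, and add 1 to $\nu_2$ for each full count. If the remainder is zero, transfer $\nu_2$ back one for one. Otherwise restore the remainder and transfer back $p$ for one.

Halve the weight after each increase of $\nu_2$, and double it after each decrease. The weight then stays within a bounded factor of $2^{-\nu_2}$. Each value of $\nu_2$ persists for a bounded number of steps in each loop, so a geometric series proves (i).

Each configuration has finitely many immediate predecessors. By König's lemma, (iii) follows once we exclude infinite backward paths. Each of the loops increases one register on every pass, so no loop can be followed backward forever. An infinite backward path must therefore meet states of $\mathcal M$ infinitely often. By (ii), all these visits except possibly the latest are at main configurations. By (i), their clock values decrease without end, which is impossible. QED

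Regard the configurations of $\mathcal M'$ as the coordinates of arrays on $\mathbb N^2$, with one component for each state. Define $M\delta_c=\lambda\delta_{c'}$ if the step $c\to c'$ multiplies the weight by $\lambda$, and $M\delta_c=0$ if $c$ has no successor. Let $S_i$ be the shift that increases $\nu_i$. Instruction (I) contributes a block $S_i$ to $M$, instruction (D) contributes blocks $S_i^*$ and $I-S_iS_i^*$, and instruction (W) contributes a scalar block. Consequently,

$$M=T_2T_1,\qquad T_1x=(x,S_1^*x,S_2^*x),$$

where the blocks of $T_2$ are rational combinations of $I$, $S_1$ and $S_2$. The system

$$w=T_1x,\qquad x=T_2w+f \tag{1}$$

thus has a rational five-point stencil. By Lemma 2.2(iii), it has exactly one solution among all arrays, square-summable or not, namely

$$x=\sum_cf(c)\,\tau_c,\qquad \tau_c=\sum_{i\ge0}M^i\delta_c . \tag{2}$$

These sums are finite in each coordinate. The array $\tau_c$ lists the weights along the run from $c$, so $\|\tau_c\|^2$ is the energy of that run. Also,

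$$\|x\|^2+\|T_1x\|^2=\sum_c\kappa(c)\,x(c)^2, \tag{3}$$

where $\kappa(c)$ is 2 plus the number of non-zero registers in $c$.

The next lemma makes the energy essentially independent of the running time.

**Lemma 2.3** *Suppose an algorithm runs forever on each input and announces a finite or infinite sequence $k_1,k_2,\dots$ in $\mathbb N$. Put $k_0=0$. There are a machine, a marked state and a constant $C$ such that the following hold for the run on each input.*

*(i) The marked state is visited once for each announcement. At the $i$-th visit the weight is $2^{-k_i}$, and designated registers hold the input and $i$.*

*(ii) The energy after the $i$-th visit (from the start, if $i=0$), up to and including the next visit, is at most $C(4^{-k_i}+4^{-k_{i+1}})$. If there is no next visit, the remaining energy is at most $C4^{-k_i}$.*

**Proof** Implement the algorithm so that, at the $i$-th announcement, a register $a$ holds $k_i$ and other registers hold the input and $i$. Add a register $r$. Both $a$ and $r$ start at zero. Before each original instruction, increase $r$ twice. At each announcement, empty $r$ and then pass through the marked state. Follow every change of $a$ or $r$ by an instruction (W) that restores the weight to $2^{-(a+r)}$. This gives (i).

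After $l$ further original instructions following the $i$-th visit, $a+r\ge k_i+l$. While $r$ is being emptied, $a+r$ falls one unit at a time to $k_{i+1}$. Each original instruction and each unit of descent takes a bounded number of steps. Summing two geometric series gives (ii). QED

By Lemma 2.2(i), the bounds in (ii) also hold for the two-register simulation, with a larger constant.

Let $\varphi_e$ denote the $e$-th partial computable function and $W_e$ its domain. We use three facts from [17]. Kleene's recursion theorem says that every partial computable $\psi$ has an index $e$ with $\varphi_e=\psi(e,\cdot)$. The sets enumerable with the halting problem as an oracle are the $\Sigma_2$ sets. Finally, $\{e:W_e\text{ is finite}\}$ is $\Sigma_2$-complete, and hence its indicator is not the pointwise limit of a computable sequence of functions.

**Proposition 2.4** *There is a rational five-point stencil such that, with $P=I$, every lower semicomputable $\alpha\ge0$ equals $v^\dagger=v^*$ for some rational $b$ with at most one non-zero entry.*

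**Proof** Apply Lemmas 2.3 and 2.2 to the algorithm that, on input $e$, computes and announces $\varphi_e(1),\varphi_e(2),\dots$ in turn. Let $c_e$ be the main configuration encoding the start on input $e$, with $t=0$ and $h=1$. Take the constraints (1), with $f=\sigma\delta_{c_e}$ and $\sigma$ rational. By (2), the only possible feasible point is $\sigma(\tau_{c_e},T_1\tau_{c_e})$. If it is square-summable, then $v^\dagger=v^*$ is its squared norm, because $P=I$.

Let $E_i$ be the part of the sum (3), for $x=\tau_{c_e}$, contributed by the run up to and including its $i$-th marked configuration. Put $E_0=0$. If $k_l=\varphi_e(l)$ is defined for $1\le l\le i$, then $E_i$ is a rational number that can be computed from $e$ and $i$ by running the machine. Moreover, there is an integer $C$, independent of $e$, such that

$$4^{-k_{i+1}}\le E_{i+1}-E_i\le C(4^{-k_i}+4^{-k_{i+1}}). \tag{4}$$

For $\alpha=0$, take $\sigma=0$. Otherwise choose a rational $\sigma>0$ with $\alpha/\sigma^2>C$, and a computable non-decreasing sequence of rationals $a_i\to\alpha/\sigma^2$ with $a_0>C$. By the recursion theorem, there is an index $e$ for which $k_{i+1}=\varphi_e(i+1)$ is the least $k\in\mathbb N$ satisfying

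$$E_i+C4^{-k_i}+2C4^{-k}<a_{i+1}. \tag{5}$$

We claim that $k_i$ is defined and $E_i+C4^{-k_i}<a_i$ for every $i$. This holds for $i=0$. If it holds up to $i$, then the computation of $E_i$ terminates and (5) has a solution. Inequalities (4) and (5) then give the claim for $i+1$.

Thus $E=\lim E_i\le\alpha/\sigma^2$, and (4) implies $k_i\to\infty$. For large $i$, the minimality of $k_{i+1}$ gives

$$E_i+C4^{-k_i}+8C4^{-k_{i+1}}\ge a_{i+1}.$$

Passing to the limit, we obtain $\sigma^2E=\alpha$. QED

The next construction produces the gap. A unit signal must be cancelled by controls, and square-summability determines which controls may be used.

**Proposition 2.5** *There are a rational five-point stencil and a projection $P$ such that, for every $\Pi_2$-number $\gamma\ge0$, some rational $b$ with at most one non-zero entry gives $v^\dagger=0$ and $v^*=\gamma$.*

**Proof** For $\gamma=0$ we take $b=0$, so suppose $\gamma>0$. Fix a computable bijection $\pi:\mathbb N^2\to\mathbb N$ with $\pi(0,0)=0$. Let $k(m)$ be the second coordinate of $\pi^{-1}(m)$, and put $W_{e,m}=\{i:\pi(m,i)\in W_e\}$.

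The set of rationals exceeding $\gamma$ is $\Sigma_2$. With the halting oracle we can therefore compute a strictly increasing sequence of dyadic rationals from $0$ to $1/\gamma$. Each increment is a finite sum of numbers $4^{-k}$, $k\in\mathbb N$. Hence $1/\gamma=\sum_{i\ge1}4^{-k_i}$ for a sequence computable with the oracle. The set $\Gamma=\{\pi(i,k_i):i\ge1\}$ is $\Sigma_2$ and omits $0$. By $\Sigma_2$-completeness, there is an $e$ such that

$$\Gamma=\{m:W_{e,m}\text{ is finite}\},\qquad \sum_{m\in\Gamma}4^{-k(m)}=1/\gamma. \tag{6}$$

We now describe a machine that does not depend on $\gamma$. It has two entry states $q_0$ and $q_1$, leading to disjoint sets of states. From either entry, it first checks that all registers except the first two are zero, and stops otherwise. Write $(q;e,m)$ for a configuration that passes this check.

From $(q_0;e,m)$, the machine halves the weight $k(m)$ times and doubles it $k(m+1)$ times. It clears its work registers and next enters $q_0$ at $(q_0;e,m+1)$.

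From $(q_1;e,m)$, it runs the machine of Lemma 2.3 for the algorithm that announces $0$ once for each element of $W_{e,m}$. This run never returns to an entry state. It has finite energy if $W_{e,m}$ is finite, and otherwise it visits the marked state infinitely often with weight 1.

Apply Lemma 2.2. Let $t_m$ be the number of steps of the original machine from $(q_0;e,0)$ to $(q_0;e,m)$, and let

$$\nu^m=(2^{t_m}p_1^ep_2^m,\ 0).$$

For a scalar array $u$, let $Bu$ have the components $q_0$ and $q_1$ equal to $u$, and all others zero. Our program has variables $(x,w,u)$, objective $\|u\|^2$ and constraints (1) with

$$f=Bu+\delta_{(q_0;\nu^0)}.$$

Put $u_m=u(\nu^m)$. We determine which terms of (2) contribute at two kinds of configuration. A run from an entry state that is non-main, or that fails the check, never reaches $q_0$ again and never reaches the marked state. Any other run preserves $h$, and displays its original $e$ whenever it visits one of these two states.

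A run from $(q_0;e,l)$ reaches $(q_0;e,m)$, for $m\ge l$, after $t_m-t_l$ steps, with weight $2^{k(m)-k(l)}$. Comparing clock values, we see that the only runs from entry states through $(q_0;\nu^m)$ start at $(q_0;\nu^l)$ with $l\le m$. Since $k(0)=0$,

$$x(q_0;\nu^m)=2^{k(m)}\Big(1+\sum_{l\le m}2^{-k(l)}u_l\Big). \tag{7}$$

The $i$-th marked configuration on the run from $(q_1;\nu^m)$ displays $e$, $m$, $i$ and the clock, and these determine the starting configuration. No other run from an entry state passes through it. Hence $x$ equals $u_m$ at every marked configuration of this run.

Suppose $(x,w,u)$ is feasible. Since $x\in\ell^2$, it follows that $u_m=0$ for $m\notin\Gamma$. Since the values (7) tend to zero and $k(m)\ge0$, we also have $\sum_l2^{-k(l)}u_l=-1$. By (6) and the Cauchy–Schwarz inequality, $\|u\|^2\ge\gamma$.

Conversely, let $\Gamma_0\subseteq\Gamma$ be finite and non-empty, and put $g=\sum_{m\in\Gamma_0}4^{-k(m)}$. Set $u(\nu^m)=-2^{-k(m)}/g$ for $m\in\Gamma_0$, and $u=0$ elsewhere. By (7), the runs starting in $q_0$ cancel from $(q_0;\nu^{\max\Gamma_0})$ onward. The finitely many runs starting in $q_1$ have finite energy. We obtain a feasible point of cost $1/g$. Letting $\Gamma_0$ increase to $\Gamma$ gives $v^*=\gamma$.

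Finally, take the solution (2) with $u=0$ and cut it off outside $[0,j+1]^2$. The result lies in $F_j$ and has cost zero. Thus $v^\dagger=0$. QED

We can now state our first main result.

**Theorem 2.6** *The pairs $(v^\dagger,v^*)$ of feasible rational stationary programs are exactly the admissible pairs. There is one rational five-point stencil, with one projection $P$, for which every admissible pair is realized by a rational $b$ with at most two non-zero entries. The optimal values of rational programs that possess an optimal solution are exactly the non-negative lower semicomputable numbers.*

**Proof** Necessity is Lemma 2.1. Let $(\alpha,\beta)$ be admissible, with $\alpha=\sup_ia_i$ and $\beta=\inf_k\sup_jq_{kj}$. Then

$$\beta-\alpha=\inf_{k,i}\sup_j\,(q_{kj}-a_i)$$

is a $\Pi_2$-number. Take the direct sum of the programs of Propositions 2.4 and 2.5, with values $\alpha$ and $\gamma=\beta-\alpha$. Both $v^\dagger$ and $v^*$ add under direct sums. The last assertion follows from Lemma 2.1 and Proposition 2.4. QED

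**Corollary 2.7** *Among feasible rational five-point programs:*

*(i) there is one whose optimal value is not the limit of any computable sequence of rationals;*

*(ii) there is one with $P=I$, so that $c(K,N_j)=0$ and $\xi_j\to\xi^*$, for which no computable function $J$ satisfies $\|\xi_{J(k)}-\xi^*\|\le1/k$ for all $k\ge1$.*

**Proof** Part (i) follows from Theorem 2.6 and [18]. For (ii), take a noncomputable $\alpha$ in Proposition 2.4. By Theorem 1.1, such a function would give $0\le\alpha-v_{J(k)}\le1/k^2$, making $\alpha$ computable. QED

The program in (i) has no optimal solution, by Lemma 2.1. Our second main result shows that the closure assumption of [13] still does not permit a convergent algorithm.

**Theorem 2.8** *There is a computable sequence of feasible rational two-index programs $(\mathcal L_e)$, each having $K+N$ closed, a unique optimal solution and $v^\dagger=0$, such that:*

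*(i) if $W_e$ is finite, then $v^*=0$ and $\sup_jc(K,N_j)<1$;*

*(ii) if $W_e$ is infinite, then $v^*=1$.*

*No algorithm produces, from the data of each $(\mathcal L_e)$, a sequence of rationals converging to its optimal value. Nor does any produce finitely supported rational arrays converging coordinatewise to its optimal solution.*

**Proof** Apply Lemmas 2.3 and 2.2 to the algorithm that announces $0$ once for each element of $W_e$. Let $c_e=(q;n_e,0)$ be its starting configuration and $\tau=\tau_{c_e}$. Then $\tau\in\ell^2$ if and only if $W_e$ is finite.

Let $B_eu$ have component $q$ equal to $S_1^{n_e}u$, and all others zero. The program $(\mathcal L_e)$ minimizes $\|u\|^2$ subject to

$$w=T_1x,\qquad x=T_2w+B_eu+\delta_{c_e},\qquad S_1^*u=S_2^*u=0 .$$

The last equations confine $u$ to the origin, and (2) gives $x=(1+u(0))\tau$. Hence $\dim N\le1$, so $K+N$ is closed. If $\tau\in\ell^2$, the unique optimal solution has $u(0)=0$. Otherwise the only feasible point has $u(0)=-1$. Cutting off the solution with $u=0$ shows, as before, that every $v_j$ is zero.

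Suppose $\tau\in\ell^2$, and let $g=(x,w,u)\in N_j\ominus(K\cap N_j)$. Then $u$ vanishes on $[0,j]^2$ except possibly at the origin. Therefore $g'=(u(0)\tau,\,u(0)T_1\tau,\,u)$ belongs to $N_j$, and $g'-g\in K\cap N_j$. It follows that

$$\|g\|^2\le\|g'\|^2\le(1+4\|\tau\|^2)\,\|Pg\|^2 .$$

Thus $c(K,N_j)^2\le1-(1+4\|\tau\|^2)^{-1}$ for all $j$.

Rounding the output of either kind of algorithm would express the indicator of $\{e:W_e\text{ is finite}\}$ as a computable pointwise limit. This is impossible. QED

**Remark 2.9** The proof of Lemma 2.1 obtains $v^*$ by two successive limits, first in the horizon and then in the regularization. By Theorem 2.8, one limit does not suffice.

Individual decisions can also be noncomputable. In $(\mathcal L_e)$, use the machine and index from Proposition 2.4 for a noncomputable $\alpha$, and take $P=I$. The objective becomes $(1+u(0))^2E+u(0)^2$, so the optimal $u(0)$ is the noncomputable number $-E/(1+E)$.

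We turn to causal stencils, with arbitrary real coefficients and any number of indices. For $r>0$, replace $H$ by the space $H_r$ with norm

$$\|x\|_r^2=\sum_\nu r^{2(\nu_1+\dots+\nu_d)}|x(\nu)|^2 ,$$

so that $r^2$ is the discount factor. Say that the truncations are *exact at $r$* if $v^\dagger=v^*$ for every $b\in A(H_r)$. For $x_0\in F$, the numbers $v^*$ and $v^\dagger$ are the squared distances from $Px_0$ to $P(N)$ and to $\cap_jP(N_j)$. Exactness therefore means that

$$\overline{P(N)}=\cap_jP(N_j). \tag{8}$$

This equality is unaffected by complexification. We use complex scalars for the rest of the section, and identify arrays with their generating functions on the polydisk $\Delta_r=\{z:\max_i|z_i|<r\}$.

Let $\mathcal R=\mathbb C[z_1,\dots,z_d]$. Write $\sum_\mu A_\mu z^\mu=(A'\ \ A'')$, where $A''$ acts on the $p$ components retained by $P$, and put

$$Y=\{y\in\mathcal R^p: A''y\in A'\mathcal R^{n-p}\}.$$

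The module $\mathcal R^p/Y$ has finitely many associated primes $\mathfrak p$, that is, primes which are annihilators of its elements. We call their varieties $V(\mathfrak p)\subseteq\mathbb C^d$ the *zero varieties* of the program. Our third main result is the following.

**Theorem 2.10** *For every causal stencil and projection $P$, there is a countable set $Z\subset(0,\infty)$ such that, for $r\notin Z$, the following are equivalent:*

*(i) the truncations are exact at $r$;*

*(ii) for every zero variety $V$, each irreducible component of the analytic set $V\cap\Delta_r$ contains the origin.*

**Proof** Let $\mathcal O_\zeta$ be the ring of holomorphic germs at $\zeta$. We use Cartan's theorems on polydisks [8] and three local facts.

(a) The ring $\mathcal O_\zeta$ is flat over $\mathcal R$, and $\mathfrak p\mathcal O_\zeta$ is the ideal of germs vanishing on $V(\mathfrak p)$ [15].

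(b) By (a) and flat base change [10, Theorem 23.2], the associated primes of $\mathcal O_\zeta^p/Y\mathcal O_\zeta$ are the ideals of the local branches at $\zeta$ of the zero varieties.

(c) By Krull's intersection theorem [10, Theorem 8.10], a germ belongs to a submodule of a finite free $\mathcal O_\zeta$-module if it does so modulo every power of the maximal ideal.

For $\zeta\in\Delta_r$, let $L_r(\zeta)$ be the set of $y\in P(H_r)$ whose germ at $\zeta$ lies in $Y\mathcal O_\zeta$. It is closed by (c). By flatness, the defining condition is equivalent to $A''y\in A'\mathcal O_\zeta^{n-p}$. Put $L_r=\cap_{\zeta\in\Delta_r}L_r(\zeta)$.

Causality implies that $y\in P(N_j)$ exactly when $A''y$ lies in $A'\mathcal O_0^{n-p}$ modulo $(z_1^{j+1},\dots,z_d^{j+1})$. Using (c) again, we obtain

$$\overline Y\subseteq\overline{P(N)}\subseteq L_r\subseteq L_r(0)=\cap_jP(N_j), \tag{9}$$

where the closures are taken in $H_r$.

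We first show that $\overline Y=L_r$ for all but countably many $r$. For $f\in\mathcal R^p$, let $D_f(r)$ be the distance in $H_r$ from $f$ to $Y$. This is a non-decreasing function of $r$. By Cartan's Theorem B, any $y\in L_r$ is a combination of generators of $Y$ with coefficients holomorphic on $\Delta_r$. Replacing the coefficients by Taylor polynomials shows that $y$ is in the $H_s$-closure of $Y$ for every $s<r$. Hence

$$D_f(s)\le\operatorname{dist}_r(f,L_r)\le D_f(r),\qquad s<r.$$

Let $Z_1$ be the union of the sets of discontinuities of the $D_f$, for $f$ with coefficients in $\mathbb Q+i\mathbb Q$. It is countable. For $r\notin Z_1$, the distances to $\overline Y$ and to $L_r$ agree on a dense set, so these subspaces coincide.

(ii) $\Rightarrow$ (i), for $r\notin Z_1$: By (9), it suffices to show that $L_r(0)\subseteq L_r$. Let $y\in L_r(0)$, and put

$$X=\{\zeta\in\Delta_r:y\notin L_r(\zeta)\}.$$

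This is the support of a section of a coherent sheaf, so it is an analytic set. Near any $\zeta\in X$, it is the zero set of the annihilator of the class of $y$ in $\mathcal O_\zeta^p/Y\mathcal O_\zeta$. A minimal prime over this annihilator is an associated prime of that module. By (b), $X$ contains a local branch of some zero variety $V$. The identity theorem then shows that $X$ contains an irreducible component of $V\cap\Delta_r$. By (ii), $0\in X$, a contradiction. Thus $X$ is empty.

(i) $\Rightarrow$ (ii): Choose a countable dense set of regular points in each zero variety $V$. For such a point $\lambda$, and for $s$ with $\lambda\in\Delta_s$, let $V_s(\lambda)$ be the irreducible component of $V\cap\Delta_s$ through $\lambda$. These sets increase with $s$. Put

$$\varrho(V,\lambda)=\inf\{s:0\in V_s(\lambda)\},$$

with $\inf\emptyset=\infty$. Let $Z_2$ be the countable set of finite positive values of $\varrho$.

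Suppose $r\notin Z_2$ and (ii) fails for $V=V(\mathfrak p)$. Then $0\notin V_r(\lambda)$ for one of the chosen points $\lambda\in\Delta_r$. Since $\varrho(V,\lambda)\ne r$, there is an $s>r$ with $0\notin V_s(\lambda)$. By Cartan's theorems, some function $h$ holomorphic on $\Delta_s$ vanishes on all the other components of $V\cap\Delta_s$ and has $h(\lambda)\ne0$.

Choose $f\in\mathcal R^p$ whose class modulo $Y$ has annihilator $\mathfrak p$. Then $hf\in P(H_r)$, because $s>r$. By (a), $hf\in L_r(\zeta)$ if and only if $h$ vanishes on $V$ near $\zeta$. Hence $hf\in L_r(0)$ but $hf\notin L_r(\lambda)$. In view of (9), equality (8) fails.

The theorem follows with $Z=Z_1\cup Z_2$. QED

For $d=1$, condition (ii) is the familiar minimum phase requirement that there be no isolated zero with $0<|z|<r$. Once lost, it is never regained as $r$ increases. With two indices it can be.

**Example 2.11** Minimize $\|y\|_r^2$ subject to $y-\chi w=b$, where

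$$\chi(z)=z_2-12z_1(z_1-\tfrac12).$$

The only zero variety is the parabola $\chi=0$. Its part in $\Delta_r$ is isomorphic to the intersection of the disk $|z_1|<r$ with the Cassini region $12|z_1||z_1-\frac12|<r$.

For $r\le3/4$, this region consists of two ovals. The oval containing $0$ lies in the disk, and the other meets the disk exactly when $r>5/12$. For $r>3/4$, the region is connected and lies in the disk. Apart from countably many $r$, the truncations are therefore exact for $r\le5/12$ and for $r>3/4$, and inexact in between.

**Remark 2.12** We do not know whether Theorem 2.10 can fail at any $r$. Our proof does not locate $Z_1$, so it does not settle a prescribed discount factor such as $r=1$.

## 3 An Application

Consider an array of identical subsystems at the sites of $\mathbb N^2$, evolving by

$$s_{t+1}=\mathcal As_t+\mathcal Bu_t,\qquad t\ge0 .$$

Here $s_t$ and $u_t$ are square-summable arrays, $\mathcal A$ has a rational five-point stencil, and $\mathcal B$ is a rational matrix applied at each site. Let $P$ select some of the state components, and put

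$$J_T=\min_u\sum_{t=0}^T\big(\|Ps_t\|^2+\|u_t\|^2\big),\qquad J^\dagger=\lim_{T\to\infty}J_T .$$

Thus $J^\dagger$ is the limit of the values given by the Riccati recursion with zero terminal cost. Let $J^*$ be the infimum of the infinite horizon cost over *stabilizing* controls, meaning those for which $s$ and $u$ are square-summable in time and space.

• Assume $s_0$ is rational and finitely supported, and admits a stabilizing control.

On the full lattice, the Fourier transform reduces such a problem to a family of finite dimensional regulators [2]. On the quadrant, we have the following.

**Theorem 3.1** *Under these assumptions, $(J^\dagger,J^*)$ is admissible. There is one system $(\mathcal A,\mathcal B,P)$ for which every admissible pair equals $(J^\dagger,J^*)$ for some such $s_0$ with at most two non-zero entries.*

**Proof** The number $J^*$ is the optimal value of a feasible rational stationary program in three indices. By Lemma 2.1, it is a $\Pi_2$-number. Eliminating the state gives

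$$J_T=\min_u\big(\|g+Gu\|^2+\|u\|^2\big)=\langle(I+GG^*)^{-1}g,g\rangle .$$

Here $g$ is rational and finitely supported, and $G$ is a band matrix with computable rational entries and a computable norm bound. A Neumann series computes $J_T$ to any accuracy, uniformly in $T$. Since $J_T$ is non-decreasing and at most $J^*$, the pair is admissible.

Conversely, let $(\alpha,\beta)$ be admissible and $\gamma=\beta-\alpha$. To each of the machines of Propositions 2.4 and 2.5 we attach the system

$$x_{t+1}=T_2w_t+Bu_t,\qquad w_{t+1}=T_1x_t,\qquad w_0=0,$$

with $B=0$ for the first machine. Take the direct sum, and let $P$ retain the first summand. In each summand,

$$x_{2i}=M^ix_0+\sum_{l=1}^iM^{i-l}Bu_{2l-1}. \tag{10}$$

In the first summand, take $x_0=\sigma\delta_{c_e}$ as in Proposition 2.4. The only non-zero terms are $x_{2i}=M^ix_0$ and $w_{2i+1}=T_1M^ix_0$. The run repeats no configuration, so (3) shows that their total cost is $\alpha$.

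The second summand has zero cost when $u=0$, so $J^\dagger=\alpha$. If $\gamma=0$, start it at zero. Otherwise start it at $x_0=\delta_{(q_0;\nu^0)}$, with the index $e$ from (6). Let $i_m$ be the number of steps of the two-register machine from $(q_0;\nu^0)$ to $(q_0;\nu^m)$, and put

$$u^{(m)}=u_{2i_m-1}(\nu^m),\qquad m\ge1 .$$

By (10) and the identification of the runs in Proposition 2.5,

$$x_{2i_m}(q_0;\nu^m)=2^{k(m)}\Big(1+\sum_{l=1}^m2^{-k(l)}u^{(l)}\Big).$$

Likewise, if the run from $(q_1;\nu^m)$ reaches a marked configuration after $i$ steps, then $x_{2(i_m+i)}$ has the value $u^{(m)}$ there. A stabilizing control must therefore satisfy $u^{(m)}=0$ for $m\notin\Gamma$ and $\sum_m2^{-k(m)}u^{(m)}=-1$. Its cost is at least $\gamma$.

Since $0\notin\Gamma$, the finitely supported controls of Proposition 2.5 can be applied at the times $2i_m-1$. The runs from $q_0$ cancel after finitely many steps, and those from $q_1$ have finite energy. These controls are stabilizing, and their costs tend to $\gamma$. Hence $J^*=\alpha+\gamma=\beta$. QED

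In particular, this fixed nearest-neighbor regulator has a finitely supported rational initial state for which the Riccati recursion converges to the stabilizing cost, but that cost is noncomputable. It has another for which no computable sequence of rationals converges to the stabilizing cost.
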